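# CONVEX POLYNOMIAL PROGRAMS OF DEGREE EIGHT WITH NO SMALL SEMIDEFINITE DUAL

Claude

*Autonomous unpublished manuscript*

**Summary.** Wolfe's dual of a convex program is short, but in general it is not convex. We show that it cannot always be replaced by a semidefinite program of polynomial size. For every large $N$ we construct a strongly convex polynomial of degree eight in $N$ variables, to be minimized subject to $x\ge b$. Consider any semidefinite dual whose constraints are independent of $b$ and whose objective is affine in $b$. If its value is within $cN$ of the minimum for all $b\in[-1,1]^N$, its matrices have order at least $\exp(cN^{2/5})$, where $c>0$ is an absolute constant. The same bound holds for semidefinite representations of the polynomial and of its Legendre transform. Degrees four and six are left open.

**1. Introduction.** Wolfe [1] attached to each differentiable convex program a dual written with the same functions and their gradients. He also pointed out its defects: the primal variables remain in it, and convexity is lost. The Legendre transform removes the primal variables, but introduces a function which is not given explicitly. For a quadratic objective and linear constraints these difficulties disappear.

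An explicit convex dual now usually means a linear, second-order cone or semidefinite program, and the last class contains the other two. Wolfe's remarks thus lead to a definite question. When the objective is a convex polynomial of fixed degree, his dual has polynomial size. Can it be exchanged for a semidefinite program of polynomial size, with the right-hand side entering as it does in his dual?

It can if the polynomial is sos-convex, that is, if its Hessian is a sum of squares [2, 3]. Not every convex polynomial has this property [4], but that excludes only one construction. We prove that in degree eight every construction fails, even if a small fixed relative error is allowed. The polynomials used have uniformly bounded condition number on the unit cube, and their gradients cost $O(N)$ operations.

Earlier work on smooth convex sets mainly concerns the existence of representations. Helton and Nie [2] and Scheiderer [5] obtain finite ones under positive curvature. The lower bounds of Li and Shu [6], for bodies whose extreme points form a hypersurface, are within a constant factor of a dimension count. Certain cones have no finite representation at all [7, 8, 9]. Superpolynomial lower bounds for polytopes were obtained by counting [10] and, for the cut and related polytopes, by Lee, Raghavendra and Steurer [11]. We know of no earlier superpolynomial bound for convex polynomials of fixed degree.

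From [11] we take the plan of approximating a small semidefinite factorization by sums of squares of low degree. Sec. 3 does this by a different argument, which gives a very small mean-square error. Secs. 4 and 5 construct a linear operator which behaves like a Markov operator on such squares. It appears to move each point of the discrete cube only slightly, while changing a certain quartic map substantially. Sec. 6 constructs a convex polynomial whose tangent inequalities this operator violates. Sec. 7 completes the proofs, and Secs. 8 and 9 discuss their scope.

**2. The problems.** Let $f$ be a convex polynomial on $\mathbb R^N$, let $A$ be a fixed matrix, and let $b$ vary.

*Primal problem.* Minimize $f(x)$ subject to $Ax\ge b$.

*Wolfe's dual.* Maximize $f(x)-u(Ax-b)$ subject to $\nabla f(x)=uA$, $u\ge0$.

A *shadow of order $r$* is an affine image of a set $\{\xi: M_0+\sum_j\xi_jM_j\succeq0\}$, where the $M_j$ are real symmetric $r\times r$ matrices.

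*Semidefinite dual of order $r$.* Maximize $ub+\tau$ subject to $(u,\tau)\in\mathcal S$, where $\mathcal S$ is a shadow of order $r$ independent of $b$.

This covers every semidefinite maximization problem with fixed constraints and an objective depending affinely on $b$. The set $\mathcal S$ may depend on $f$ and $A$ in any way. Write $V(b)$ for the primal infimum and $v(b)$ for the supremum in the semidefinite dual. Put $Q=[-1,1]^N$ and $f^*(u)=\sup_x(ux-f(x))$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every sufficiently large $N$, some polynomial $f$ of degree eight in $N$ variables, with rational coefficients, has the following properties.*

*(a) $\nabla^2f\succeq I$ on $\mathbb R^N$. On $Q$ we have $\nabla^2f\preceq CI$ and $0\le\partial f/\partial x_j\le C$. Both $f$ and $\nabla f$ can be evaluated in $CN$ arithmetic operations.*

*(b) For $A=I$, every semidefinite dual satisfying $|v(b)-V(b)|\le cN$ for all $b\in Q$ has order at least $\exp(cN^{2/5})$.*

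**Theorem 2.** *The polynomials and constants of Theorem 1 can be chosen so that the following also holds. Let the epigraph of a function $\varphi$ be a shadow of order $r$. If $|\varphi-f|\le cN$ on $Q$, or if $|\varphi-f^*|\le cN$ on $[0,C]^N$, then $r\ge\exp(cN^{2/5})$.*

Since $f$ varies by $O(N)$ over $Q$, these are bounds at fixed relative accuracy. For $A=I$ and $b\in Q$, part (a) shows that $x=b$ solves the primal, so
$$V(b)=f(b).\tag{1}$$
Wolfe's dual attains this value at $x=b$, $u=\nabla f(b)$.

**3. A test for semidefinite factorizations.** Give $\{\pm1\}^n$ the uniform measure, and write $\chi_J(s)=\prod_{v\in J}s_v$. Define $T_z\chi_J=z^{|J|}\chi_J$. For $0<\rho<1$, $(T_\rho g)(s)$ is the mean of $g(t)$, where $t$ is obtained by reversing each sign of $s$ independently with probability $(1-\rho)/2$. Denote this conditional distribution by $\nu(t\mid s)$. Operators act on matrix functions entry by entry, and $\|B\|_2^2=\mathbb E\operatorname{tr}B^{\mathsf T}B$.

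The first lemma is a dual form of the heat-smoothing estimates of [12, 13]. We include the short proof of the case needed.

**Lemma 1.** *For real $g$, $0<\tau<1$ and an integer $\ell\ge0$, some polynomial $g'$ of degree at most $\ell$ satisfies*
$$\|T_\tau g-g'\|_4\le\exp\left(-\tfrac12\ell(1-\tau)^{3/2}\right)\|g\|_4 .$$

*Proof.* Let $\Omega=\{z\in\mathbb C:|1-z^2|\le2(1-|z|^2)\}$. For complex $a$ and a fair sign $\sigma$,
$$\mathbb E|1+a\sigma|^4=1+4|a|^2+2\operatorname{Re}a^2+|a|^4 .$$
This does not increase when $a$ is replaced by $za$ with $z\in\Omega$. Hence $T_z$ is a contraction of complex $L^4$ for $n=1$. Treating one coordinate at a time gives the same for all $n$.

The map $w=(1-z)/(1+z)$ takes the interior of $\Omega$ onto the sector $|\arg w|<\pi/3$. Thus $\psi(z)=(1-w^{3/2})/(1+w^{3/2})$ takes it conformally onto the unit disc, with $\psi(0)=0$. Also $\psi(\tau)\le\exp(-\frac12(1-\tau)^{3/2})$.

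Let $h$ be orthogonal to all polynomials of degree at most $\ell$, with $\|h\|_{4/3}\le1$. The polynomial $z\mapsto\mathbb E[hT_zg]$ is bounded by $\|g\|_4$ on $\Omega$ and vanishes to order greater than $\ell$ at zero. Schwarz's lemma bounds its value at $\tau$ by $\psi(\tau)^\ell\|g\|_4$. The result follows from the duality of $L^4$ and $L^{4/3}$. ∎

**Lemma 2.** *Let $B$ take positive semidefinite $r\times r$ values, with $\|B\|_2\le1$, and let $\rho=1-\varepsilon\in(0,1)$. For integers $L\ge1$ and $\ell\ge0$ there is a finite sum $S$ of squares of symmetric matrix polynomials of degree at most $\ell$ such that*
$$\|T_\rho B-S\|_2\le2^{-L/2}+3Lr^2\exp\left(-\tfrac12\ell(\varepsilon/L)^{3/2}\right).$$

*Proof.* Let $X$ be a random positive semidefinite matrix. Put $Y=(\mathbb EX^2)^{1/2}$ and $U=\mathbb EX^2-(\mathbb EX)^2\succeq0$. We first show that
$$\operatorname{tr}U^2\le\tfrac12\,\mathbb E\operatorname{tr}X^4.\tag{2}$$
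If $e$ is a unit eigenvector of $X-Y$ with eigenvalue $\lambda$, then
$$|e^{\mathsf T}(X^2-Y^2)e|=|\lambda|\,e^{\mathsf T}(X+Y)e\ge\lambda^2 .$$
This gives the familiar inequality $\operatorname{tr}(X-Y)^4\le\operatorname{tr}(X^2-Y^2)^2$. Since $U\preceq\mathbb E(X-Y)^2$, we obtain
$$\operatorname{tr}U^2\le\mathbb E\operatorname{tr}(X-Y)^4\le\mathbb E\operatorname{tr}X^4-\operatorname{tr}Y^4 .$$
Also $U\preceq Y^2$, so $\operatorname{tr}U^2\le\operatorname{tr}Y^4$. Adding the two bounds proves (2).

Now put $\tau=\rho^{1/L}$, so that $1-\tau\ge\varepsilon/L$. Define
$$B_0=B,\qquad G_j=T_\tau(B_j^{1/2}),\qquad B_{j+1}=T_\tau B_j-G_j^2 .$$
Each $B_{j+1}(s)$ has the form $U$ above. Therefore $B_j\succeq0$ and $\|B_j\|_2^2\le2^{-j}$. Moreover,
$$T_\rho B=B_L+\sum_{j<L}T_\tau^{L-1-j}(G_j^2).$$

Every entry of $B_j^{1/2}$ has $L^4$ norm at most one. By Lemma 1 there is a symmetric $G_j'$ of degree at most $\ell$ whose entries are within $\delta=\exp(-\frac12\ell(\varepsilon/L)^{3/2})$ of those of $G_j$ in $L^4$. Hölder's inequality gives $\|G_j^2-G_j'^2\|_2\le3r^2\delta$.

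Take $S=\sum_{j<L}T_\tau^{L-1-j}(G_j'^2)$. It has the required form, because $T_\tau$ averages over sign changes of the variables and these preserve degree. ∎

A *factorization of order $r$* of a kernel $\Delta(s,t)$ is an identity $\Delta(s,t)=\operatorname{tr}Z(s)B(t)$ with positive semidefinite $r\times r$ matrices. We use the following standard fact [14, 15].

(F) *Given points of a shadow of order $r$ and affine functions nonnegative on it, the kernel of values of these functions at these points has a factorization of order $r+1$.*

To see this, restrict the defining matrix inequality to the affine hull of its solutions and remove the common null space. It is then strictly feasible. By semidefinite duality, each nonnegative affine function is its trace against a positive semidefinite matrix, plus a nonnegative constant.

**Lemma 3.** *Fix $\rho\in(0,1)$ and $\gamma_0>0$. Let $K$ be a linear contraction of $L^2(\{\pm1\}^n)$ such that $K(q^2)\ge0$ pointwise whenever $\deg q\le\gamma_0n$. Put*
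$$\mathcal L(\Delta)=\mathbb E_s\big[(KT_\rho\Delta(s,\cdot))(s)\big].$$
*There is $c_1=c_1(\rho,\gamma_0)>0$ such that, for large $n$, every kernel with a factorization of order $r$ satisfies*
$$\mathcal L(\Delta)\ge-r^3\exp(-c_1n^{2/5})\max\Delta .$$

*Proof.* We first rescale the factors, in the spirit of [10]. Restrict to the sum of the ranges of the $B(t)$. Choose a matrix of greatest determinant in their convex hull and make it the identity by a congruence, adjusting the $Z(s)$ to preserve $\Delta$. Maximality gives $\operatorname{tr}B(t)\le r$. Since the identity is a convex combination of the $B(t)$, we also have $\operatorname{tr}Z(s)\le\max\Delta$.

Apply Lemma 2 to $B/r$ with $\ell=\lfloor\gamma_0n\rfloor$ and $L=\lceil n^{2/5}\rceil$. For each vector $a$, the function $a^{\mathsf T}Sa$ is a sum of squares of polynomials of degree at most $\ell$. Hence $KS\succeq0$ pointwise, and
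$$\mathcal L(\Delta)=\mathbb E\operatorname{tr}(Z\,KT_\rho B)\ge-\|Z\|_2\,\|T_\rho B-rS\|_2 .$$
Both exponents in Lemma 2 are of order $n^{2/5}$, and the result follows. ∎

**4. A coupling of two short strings.** Divide $k=4M$ coordinates into $M$ blocks of four, and put
$$P(s)=M^{-1/2}\sum_{j=1}^Ms_{4j-3}s_{4j-2}s_{4j-1}s_{4j}.$$
Then $\mathbb EP^2=1$. Independent noise with $\rho$ near one changes $P$ very little. We construct noise which agrees with independent noise on every pair of coordinates, but changes $P$ by an amount bounded below independently of $\rho$.

**Lemma 4.** *For every $\rho\in(0,1)$ there are an even perfect square $M$ and a distribution $\mu$ on pairs $(s,t)\in\{\pm1\}^k\times\{\pm1\}^k$, symmetric in $s$ and $t$, such that $s$ is uniform and*
$$\mathbb E_\mu[\chi_J(t)\mid s]=\rho^{|J|}\chi_J(s)\qquad(|J|\le2),\tag{3}$$
$$\mathbb E_\mu(P(s)-P(t))^2\ge10^{-5}.\tag{4}$$

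*Proof.* Let $\mu_0$ be the distribution in which $s$ is uniform and $t$ has law $\nu(\cdot\mid s)$. It is symmetric and satisfies (3).A block has type $(\pm,j)$ if its product in $s$ is $\pm1$ and $s,t$ differ in $j$ of its positions. For $0\le j\le4$, let $p_j$ be the sum, and $q_j$ the difference, of the numbers of blocks of types $(+,j)$ and $(-,j)$. Integer vectors $(p,q)$ occur precisely when $\sum p_j=M$, $|q_j|\le p_j$ and $q_j\equiv p_j\pmod2$.

Consider the group generated by permutations of blocks, permutations within a block, and reversal of two coordinates of one block in both strings. Its orbits are the level sets of $(p,q)$. An invariant distribution, such as $\mu_0$, is therefore specified by the law of $(p,q)$. Put
$$\alpha_0=\sum q_j,\quad\alpha_1=\sum jq_j,\quad\beta_0=\sum(-1)^jq_j,\quad\beta_1=\sum(-1)^jjq_j,\quad\omega=\sum(j-1)(j-3)q_j .$$
These five linear forms are independent. We have $P(s)=\alpha_0/\sqrt M$ and $P(t)=\beta_0/\sqrt M$. Exchanging $s$ and $t$ exchanges the $\alpha$'s with the $\beta$'s and fixes $p$ and $\omega$.

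*An invariant distribution has uniform $s$ and satisfies (3) if it agrees with $\mu_0$ in the law of $(p,\alpha_0,\alpha_1)$ and in $\mathbb E[\omega\mid\alpha_0]$.* Indeed, the group is transitive on strings $s$ with given $\alpha_0$, which gives uniformity. Given $s$, the law of the set of differing positions is invariant under permutations within blocks and among blocks of equal product. Let $F_\pm$ count the differing positions in blocks of product $\pm1$. Let $W_\pm$ count the pairs of such positions lying in a common block. By symmetry, the conditional probabilities that one or two specified positions differ are determined by the conditional means of
$$F_\pm,\qquad W_\pm,\qquad F_+F_-,\qquad\binom{F_\pm}2-W_\pm .$$
These quantities are invariant, so conditioning on $s$ is the same as conditioning on $\alpha_0$. Finally, $F_\pm$ are linear in $(p,\alpha_1)$, and $W_\pm$ are linear in $(p,\alpha_0,\alpha_1,\omega)$. This proves the assertion.

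Draw $(p,q)$ from $\mu_0$, and let $\mathcal E$ be the event
$$\beta_0\equiv\beta_1\equiv0\pmod4,\qquad|q_j|\le M^{2/3},\qquad p_j\ge M^{3/4}\qquad(0\le j\le4).$$
Both $\mu_0$ and $\mathcal E$ are invariant under $q\mapsto-q$. Thus
$$a(\alpha_0)=\mathbb E_{\mu_0}[\omega\mid\alpha_0,\mathcal E],\qquad b(\beta_0)=\mathbb E_{\mu_0}[\omega\mid\beta_0,\mathcal E]$$
are odd functions. They are of size $O(M^{2/3})$.

We leave $p$ unchanged, and alter $q$ only on $\mathcal E$, using the vectors
$$(4,-6,0,2,0),\qquad(-2,2,2,-2,0),\qquad(2,0,-4,0,2).$$
Adding them changes $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ by $(0,0,8,0)$, $(0,0,0,8)$ and zero, respectively. The third changes $\omega$ by $16$.

Choose an independent fair sign $\sigma$. With the first two vectors, replace $(\beta_0,\beta_1)$ by $(\sigma\beta_0,\sigma\beta_1)$. Then add a random integer multiple of the third, so that the new $\omega$ is within $16$ of
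$$a(\alpha_0)+b(\sigma\beta_0)$$
and has exactly this conditional mean. The new $q$ has the old parities and is $O(M^{2/3})$. It is therefore admissible for large $M$.

Conditionally on $\mathcal E$, the laws of $(p,\alpha_0,\alpha_1)$ and $(p,\beta_0,\beta_1)$ are unchanged. The mean of the new $\omega$ given $\alpha_0$ is still $a(\alpha_0)$, since $b$ is odd. Its mean given the new $\beta_0$ is still given by $b$, since $a$ is odd and $(\alpha_0,\sigma\beta_0)$ has the law of $(\sigma\alpha_0,\beta_0)$. Thus the new invariant distribution and its transpose both have uniform marginals and satisfy (3). Let $\mu$ be their average.

Averaging over $\sigma$ shows that the left side of (4) is at least $\mathbb E_{\mu_0}[1_{\mathcal E}\alpha_0^2]/M$. Under $\mu_0$, the pair $(\beta_0,\beta_1)$ is the sum of two independent, identically distributed, symmetric halves. By the Cauchy–Schwarz inequality it vanishes in $(\mathbb Z/4)^2$ with probability at least $1/16$. The other conditions in $\mathcal E$ have probability tending to one.

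By the central limit theorem, $|\alpha_0|\le\sqrt M/40$ has probability below $1/40$ for large $M$. So $\mathcal E$ and $|\alpha_0|>\sqrt M/40$ hold together with probability at least $1/32$. The expectation is at least $1/51200$, proving (4). ∎

**5. The windows and the operator.** A *window* is an ordered list of $k$ distinct indices from $\{1,\dots,n\}$, each with a sign. Given $m$ windows, let $S_i$ be the set of indices in the $i$th. For $w\in\mathbb R^n$, let $w^i\in\mathbb R^k$ be the corresponding list of signed coordinates. For a vector, $|\cdot|$ denotes the Euclidean norm and $\|\cdot\|$ the root mean square of its entries. We write $\operatorname{av}_i$ for the average over windows.

**Lemma 5.** *Given $M$ and $R,\zeta>0$, there are $H,\gamma>0$ and an integer $D$ with the following property. For every large $n$ divisible by $k$ there are $m=Dn/k$ windows, with each index in exactly $D$ of them, such that:*

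*(i) Any $j\le\gamma n$ windows cover at least $(k-6/5)j$ indices.*

*(ii) If $w\in[-R,R]^n$, $h\in[-H,H]^n$ and $\|h\|\le1$, then*
$$\operatorname{av}_i(P'(w^i)h^i)^2\le16\|w\|^6+1,\qquad\operatorname{av}_i(P''(w^i)[h^i,h^i])^2\le144\|w\|^4+1 .$$

*(iii) If $\|h\|\le1$, and $\hat h$ retains only the entries of $h$ exceeding $H$ in absolute value, then*
$$\operatorname{av}_i\sum_{a\ne a'}|\hat h^i_a|\,|h^i_{a'}|\le\zeta .$$

*Proof.* Take $D$ independent uniform signed permutations of the indices, and cut each into $n/k$ windows. Choose $\theta>0$ with $k^3\sqrt{2\theta}\le\zeta$. Put $\delta=\min\{1/6,(\theta/(ek))^2\}$ and $H=(\delta\theta)^{-1/2}$. We show that, for a sufficiently large constant $D\ge4/\theta$, each assertion holds with probability tending to one.

For (iii), fix a set of $q$ indices, $1\le q\le\delta n$, and put $j=\lceil\theta Dq\rceil$. The probability that at least $j$ windows each contain two or more of them is at most
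$$\binom mj(kq/n)^{2j}\le\left(\frac{ekq}{\theta n}\right)^j\le(q/n)^{2q}.$$
The sum over all such sets is at most $\sum_{q\le\delta n}(eq/n)^q=o(1)$. Suppose that none of these events occurs.

Let $\sigma_i\ge\sigma_i'$ be the two largest absolute values in $h^i$. Then $\operatorname{av}_i\sigma_i^2\le k$. For $z\ge1/\delta$, the set $\{v:h_v^2>z\}$ has at most $\delta n$ elements. Therefore
$$\operatorname{av}_i\big[\sigma_i'^2\,1_{\sigma_i>H}\big]\le\frac k{\delta H^2}+\frac{\theta D}m\int_{1/\delta}^\infty|\{v:h_v^2>z\}|\,dz\le2k\theta .$$
The expression in (iii) is at most $k^2\operatorname{av}_i[\sigma_i\sigma_i'1_{\sigma_i>H}]$. By the Cauchy–Schwarz inequality this is at most $k^3\sqrt{2\theta}$.

For (ii), fix $w$ and $h$ in the two boxes. The random signs make the contributions of different blocks orthogonal. The first and second derivatives of a block product have $4$ and $12$ terms. Thus the two averages have expectations at most
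$$16\|w\|^6\|h\|^2+O(1/n),\qquad144\|w\|^4\|h\|^4+O(1/n),$$
where the error accounts for sampling without replacement.

Expose the $Dn$ signed positions successively. A transposition affects at most two windows, so the martingale differences are $O(1/m)$. Azuma's inequality bounds the probability of a deviation of $1/4$ by $2e^{-c'Dn}$, with $c'$ independent of $D$. By uniform continuity it suffices to consider a grid of $e^{C'n}$ pairs $(w,h)$, with $C'$ also independent of $D$. Fix $D>C'/c'$.

For (i), expose the $kj$ positions of $j$ given windows, where $kj\le n/2$. Each repeats an earlier index with conditional probability at most $2kj/n$. The probability of failure is thus at most
$$\sum_{1\le j\le\gamma n}\binom mj2^{kj}(2kj/n)^{6j/5}\le\sum_{1\le j\le\gamma n}\big(C''(j/n)^{1/5}\big)^j .$$
This tends to zero if $\gamma$ is small enough. ∎

We now impose the coupling $\mu$ on all windows at once. That pairwise independent constraints on an expanding system give functionals positive on squares is known [16, 17], building on the local distributions of [18]. We also need a bound on the operator norm, and prove both facts together. The closed sets used below come from a predimension of Hrushovski's type [19].

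**Lemma 6.** *Let $\mu$ be as in Lemma 4, and let the windows satisfy Lemma 5(i). There is $\gamma_0=\gamma_0(k,\gamma)>0$ such that, for large $n$, some self-adjoint contraction $K$ of $L^2(\{\pm1\}^n)$ satisfies:*

*(i) $K(q^2)\ge0$ whenever $\deg q\le\gamma_0n$.*

*(ii) On functions of any one window, $K$ acts as conditional expectation under $\mu$.*

*In particular $K1=1$, and $K$ preserves means.*

*Proof.* All sets of indices considered have at most $\gamma n$ elements.

*Closed sets.* Let $\#W$ be the number of windows contained in $W$, and put
$$\pi(W)=|W|-(k-\tfrac32)\,\#W .$$
This function is submodular. By Lemma 5(i), $W$ cannot contain $\lfloor\gamma n\rfloor$ windows, and so $(k-6/5)\#W\le|W|$. Hence
$$|W|/(4k)\le\pi(W)\le|W|.\tag{5}$$
Call $W$ *closed* if every proper superset has a larger value of $\pi$. The empty set is closed. Every set $U$ lies in a closed set of size at most $4k|U|$: take a maximal minimizer of $\pi$ among its supersets.

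Let $\mathcal C$ consist of the closed sets of size at most $\gamma n/(16k)$. It is closed under intersection. Indeed, let $W_0=W_1\cap W_2$ with $W_1,W_2\in\mathcal C$, and suppose $U\supseteq W_0$ has $\pi(U)\le\pi(W_0)$. By (5), $|U|\le\gamma n/4$. Submodularity and closedness give
$$\pi(W_0)\le\pi(U\cap W_1)\le\pi(U),$$
with equality throughout only if $U\subseteq W_1\cap W_2$. Thus $U=W_0$.

*Local distributions.* Write $\mu(t^i\mid s^i)=\nu(t^i\mid s^i)(1+\Theta_i(s,t))$. Each $\Theta_i$ is symmetric in $s,t$. Fix $s$. The functions
$$\phi_J=\prod_{v\in J}(t_v-\rho s_v)$$
form an orthogonal basis under $\nu(\cdot\mid s)$. By (3), $\Theta_i$ involves only sets $J\subseteq S_i$ with $|J|\ge3$. Put
$$\Pi_W=\prod_{S_i\subseteq W}(1+\Theta_i)\ge0 .$$

We claim that if $W_1,W_2\subseteq W$ are closed, then integrating $\Pi_W$ against $\nu$ over the coordinates outside $W_1\cup W_2$ gives
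$$\prod_{S_i\subseteq W_1\text{ or }S_i\subseteq W_2}(1+\Theta_i).\tag{6}$$
Expand the product over the remaining windows. Apart from $1$, each term is a multiple of a product of $j\ge1$ factors $\phi_{J_i}$ from distinct windows. It integrates to zero unless every index outside $W_1\cup W_2$ which occurs in it occurs at least twice.

Suppose this happens. Let $l_1,l_2,l_0$ count the occurrences of indices in $W_1$, in $W_2$, and in neither. Then $l_0+l_1+l_2\ge3j$, so we may assume $l_1+l_0/2\ge3j/2$. Adjoining the $j$ windows to $W_1$ adds at most
$$kj-l_1-l_0/2\le(k-\tfrac32)j$$
indices. It therefore does not increase $\pi$, which contradicts closedness. This proves (6).

Taking $W_1=W_2=\emptyset$ shows that $\Pi_W\nu$ is a probability distribution $\mu_W(\cdot\mid s)$ on the coordinates in $W$. Taking $W_1=W_2$ shows that its marginal on a closed subset $W_1$ is $\mu_{W_1}(\cdot\mid s)$. In general, (6) shows that the coordinates in $W_1$ and those in $W_2$ are conditionally independent given those in $W_1\cap W_2$.

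For $|J|\le\gamma n/(8k)$, define $(K_0\chi_J)(s)$ as the mean of $\chi_J$ under $\mu_W(\cdot\mid s)$, where $W\supseteq J$ is closed and $|W|\le\gamma n/2$. Two choices of $W$ agree, by comparison with their union. Extend $K_0$ linearly. Let $\mathcal F_W$ be the space of functions of the coordinates in $W$, and put $\mathcal F=\sum_{W\in\mathcal C}\mathcal F_W$. With $\gamma_0=\gamma/(128k^2)$, this space contains all polynomials of degree at most $2\gamma_0n$.

*Positivity.* For fixed $s$, the form $\langle g,g'\rangle=K_0(gg')(s)$ is defined on $\mathcal F$ and is positive semidefinite on each $\mathcal F_W$, $W\in\mathcal C$. Let $\mathcal H_W$ consist of the elements of $\mathcal F_W$ orthogonal to all $\mathcal F_{W'}$ with $W'\in\mathcal C$, $W'\subsetneq W$. By induction on $|W|$, the spaces $\mathcal H_W$ span $\mathcal F$.

Let $W_1\ne W_2$, where we may assume $W_1\cap W_2\ne W_1$. Every element of $\mathcal H_{W_1}$ has conditional mean zero given the coordinates in $W_1\cap W_2$. Conditional independence then gives $\mathcal H_{W_1}\perp\mathcal H_{W_2}$. Thus the form is positive semidefinite on all of $\mathcal F$.

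*The norm.* For uniform $s$, the joint law of $(s_W,t_W)$ defined by $\mu_W$ is symmetric, so both its marginals are uniform. Consequently $K_0$ is a self-adjoint contraction of $\mathcal F_W$, for the uniform measure, whenever $W\in\mathcal C$.

It preserves the spaces $\mathcal F_{W'}$ with $W'\in\mathcal C$, $W'\subsetneq W$, and hence the orthogonal complement of their sum in $\mathcal F_W$. This complement is spanned by the $\chi_J$ for which $W$ is the least member of $\mathcal C$ containing $J$. These complements decompose $\mathcal F$ orthogonally, so $K_0$ is a self-adjoint contraction of $\mathcal F$. Let $K=K_0$ on $\mathcal F$ and $K=0$ on $\mathcal F^\perp$. Then (i) holds.

*One window.* Choose $W\in\mathcal C$ containing $S_i$, and integrate $\Pi_W$ over the coordinates outside $S_i$. Expand the product over the other windows as before. Suppose a term with $j\ge1$ factors survives, with $l_1$ occurrences of indices in $S_i$ and $l_0\ge3j-l_1$ outside.

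If $l_1\le1$, then $j\ge2$, and its windows cover at most $kj-(3j-1)/2$ indices. If $l_1\ge2$, its windows together with $S_i$ cover at most $k(j+1)-(3j+2)/2$ indices. Both conclusions contradict Lemma 5(i). The integral is therefore $1+\Theta_i$, which proves (ii). ∎

**6. The polynomial.** Fix $\varepsilon=10^{-14}$ and $\rho=1-\varepsilon$, and take $M$ and $\mu$ from Lemma 4. We shall choose a rational $\eta>0$, then $R$, then $\zeta$, each depending only on the preceding constants. Lemmas 5 and 6 then supply the windows and $K$.

For $w\in\mathbb R^n$ and $y\in\mathbb R^m$, put $Y=1+\|w\|^2+\|y\|^2$ and
$$F(w,y)=7Y^4+7\operatorname{av}_\beta|w_\beta|^8+\eta\operatorname{av}_i(|w^i|^2+y_i^2)^4-\operatorname{av}_i\,y_iP(w^i).\tag{7}$$
Here $\beta$ runs over the $mM$ blocks of all windows, and $w_\beta\in\mathbb R^4$ is the corresponding part of $w$. With $a=1/4000$, define
$$X(s)=\big(s,\ (aP(s^i))_{i\le m}\big),\qquad\bar X=KT_\rho X .$$

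**Lemma 7.** *The constants can be chosen so that, for large $n$, the second derivative of $F$ at every point, in every direction $(h,g)$, is at least $\|h\|^2+\|g\|^2$, and*
$$\mathbb E_s\,\nabla F(X(s))\cdot(X(s)-\bar X(s))\le-3\cdot10^{-10}.\tag{8}$$

*Proof.* We begin with (8). Let $\tilde P(s)=\mathbb E_\mu[P(t)\mid s]$. By Lemma 6(ii), the vector $X-\bar X$ has components
$$h=(1-\rho^2)s,\qquad g_i=a(P-\rho^4\tilde P)(s^i).$$
By (4),
$$\lambda:=\mathbb E[P(P-\rho^4\tilde P)]\ge\tfrac12\,10^{-5}.$$
Each window meets at most $kD$ others. So the average over windows of a fixed function of $s^i$ is bounded and has variance $O(1/n)$. In particular $Y\to2+a^2<3$ in probability.

The four terms of (7) contribute as follows to the left side of (8).

- The first contributes at most $7\cdot8\cdot27(2\varepsilon+a^2\lambda)+o(1)$.
- The second contributes $7\cdot8\cdot4^4(1-\rho^2)\le28672\varepsilon$.
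- The third contributes at most $\eta$ times a constant depending only on $M$. Choose $\eta$ to make this at most $\varepsilon$.
- The fourth contributes $-a\lambda-4a(1-\rho^2)\le-a\lambda$.

The sum is at most $31697\varepsilon-a\lambda/2+o(1)$, which proves (8).

For convexity, take an arbitrary point $(w,y)$ and a direction with $\|h\|^2+\|g\|^2=1$. The first two terms of (7) have second derivative at least
$$56Y^3+56\,\Xi,\qquad\Xi=\operatorname{av}_\beta|w_\beta|^6|h_\beta|^2.\tag{9}$$
Write $z_i=(w^i,y_i)$ and $z_i'=(h^i,g_i)$. The second derivative of $\eta|z_i|^8$ is at least $8\eta|z_i|^6|z_i'|^2$. That of the quintic form $y_iP(w^i)$ is
$$2g_iP'(w^i)h^i+y_iP''(w^i)[h^i,h^i],\tag{10}$$
and is at most $C_M|z_i|^3|z_i'|^2$ in absolute value. Choose $R$ with $8\eta R^3\ge C_M$. The third term of (7) then compensates for every window with $|z_i|>R$.

It remains to bound the contribution of (10) from the other windows. Obtain $\bar w,\bar y$ from $w,y$ by replacing with zero the entries exceeding $R$ in absolute value. That contribution is at most
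$$1+\operatorname{av}_i(P'(\bar w^i)h^i)^2+\operatorname{av}_i\big|\bar y_iP''(\bar w^i)[h^i,h^i]\big|.\tag{11}$$
Split $h=\bar h+\hat h$ as in Lemma 5(iii). The diagonal terms in $\operatorname{av}_i(P'(\bar w^i)\hat h^i)^2$ total at most $\Xi$, and Lemma 5(iii) bounds the others. Applying Lemma 5(ii) to $\bar h$, we get
$$\operatorname{av}_i(P'(\bar w^i)h^i)^2\le2(16\|w\|^6+1)+2\Xi+C_{M,R}\,\zeta .$$
Since $P$ is multilinear, $P''$ has zero diagonal. The same two estimates and the Cauchy–Schwarz inequality give
$$\operatorname{av}_i\big|\bar y_iP''(\bar w^i)[h^i,h^i]\big|\le\|y\|(12\|w\|^2+1)+C_{M,R}\,\zeta .$$
Choose $\zeta$ with $2C_{M,R}\,\zeta\le1$. Then (11) is at most $49Y^3+2\Xi$. Comparison with (9) completes the proof. ∎

For a genuine Markov operator preserving the uniform measure, convexity would make the left side of (8) nonnegative. Lemma 3 says that a small semidefinite factorization has nearly the same consequence for $KT_\rho$.

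**7. Proofs of the theorems.** Given a large $N$, let $n$ be the largest multiple of $k$ with $n+Dn/k\le N$. Write $x=(x',x'')$, where $x'$ has $n+m$ coordinates. Put $\Lambda=2\sqrt M$ and
$$f(x)=NF(\Lambda x')+|x''|^2+C_1\sum_jx_j .$$
This polynomial has degree eight and rational coefficients when $C_1$ is an integer. Lemma 7 gives $\nabla^2f\succeq I$.

The ratios $N/n$ and $N/m$ are bounded, and each index lies in $D$ windows. It follows from (7) that on $Q$ the Hessian and the partial derivatives of $f$ are bounded independently of $N$, and $|f|=O(N)$. A sufficiently large constant $C_1$ makes the partial derivatives nonnegative there. Formula (7) also gives the operation count. This proves Theorem 1(a).

Put $x(s)=(X(s)/\Lambda,0)$ and $\bar x=KT_\rho x$. The formulas in Lemma 7 show that both take values in $\frac12Q$. They have the same mean, so (8) gives
$$\mathbb E_s\,\nabla f(x(s))\cdot(x(s)-\bar x(s))\le-3\cdot10^{-10}N.\tag{12}$$

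**Lemma 8.** *There is $c_2>0$ such that the following holds for all sufficiently small $c>0$ and large $N$. Suppose affine functions $l_s$ satisfy*
$$l_s\le f+cN\text{ on }Q,\qquad l_s(x(s))\ge f(x(s))-2cN .$$
*Then every factorization of*
$$\Delta(s,t)=f(x(t))+cN-l_s(x(t))$$
*has order at least $\exp(c_2N^{2/5})$.*

*Proof.* Since $KT_\rho$ preserves constants and means,
$$\mathcal L(\Delta)=\mathbb E_s\big[f(x(s))+cN-l_s(\bar x(s))\big].$$
Fix $s$, and let $\theta=\sqrt c\le1/2$. The point $z=x+\theta(x-\bar x)$ belongs to $Q$. By the hypotheses and the Hessian bound,
$$\theta\big(l_s(x)-l_s(\bar x)\big)=l_s(z)-l_s(x)\le\theta\nabla f(x)\cdot(x-\bar x)+\tfrac12C\theta^2N+3cN .$$
Together with (12), this yields, for small $c$,
$$\mathcal L(\Delta)\le\big(-3\cdot10^{-10}+3c+(\tfrac12C+3)\sqrt c\,\big)N\le-10^{-10}N .$$

The point $z'=\frac32x(s)-\frac12x(t)$ also belongs to $Q$. Hence $l_s(x(t))=3l_s(x(s))-2l_s(z')\ge-O(N)$, and $\max\Delta=O(N)$. Lemma 3 now shows that $r^3$ is at least a constant multiple of $\exp(c_1n^{2/5})$. Since $N/n$ is bounded, the lemma follows. ∎

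*Proof of Theorem 1(b).* By (1), $|v-f|\le cN$ on $Q$. For each $s$, choose $(u_s,\tau_s)\in\mathcal S$ with
$$u_sx(s)+\tau_s\ge f(x(s))-2cN .$$
The functions $l_s(b)=u_sb+\tau_s$ satisfy the hypotheses of Lemma 8. For each $t$, the affine function
$$(u,\tau)\mapsto f(x(t))+cN-ux(t)-\tau$$
is nonnegative on $\mathcal S$, and its value at $(u_s,\tau_s)$ is $\Delta(s,t)$. By (F), $r+1\ge\exp(c_2N^{2/5})$. Take $c<c_2$. ∎

*Proof of Theorem 2.* Suppose first that $|\varphi-f|\le cN$ on $Q$. The part of the epigraph of $\varphi$ over $Q$ is a shadow of order $r+2N$. It contains the points $(x(t),f(x(t))+cN)$. Let $l_s$ be the tangent function of $f$ at $x(s)$, lowered by $cN$. Then $(x,\tau)\mapsto\tau-l_s(x)$ is nonnegative on this shadow. By (F) and Lemma 8,
$$r+2N+1\ge\exp(c_2N^{2/5}).\tag{13}$$

Suppose next that $|\varphi-f^*|\le cN$ on $[0,C]^N$. The set
$$\mathcal S=\{(u,\tau):u\in[0,C]^N,\ \tau\le-\varphi(u)\}$$
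is a shadow of order $r+2N$. For $b\in Q$, the maximum of $ub-f^*(u)$ is $f(b)$, attained at $\nabla f(b)\in[0,C]^N$. So $\mathcal S$ defines a semidefinite dual with error at most $cN$ on $Q$, and the preceding proof gives (13) again. Since $c<c_2$ and $N$ is large, the theorem follows. ∎

**8. The state of affairs.** The table concerns strongly convex polynomial objectives and consistent linear constraints. Each entry says whether every problem of the class has a dual of the stated kind and of polynomial size.

TABLE. *Existence of duals of polynomial size.*

| Objective | Wolfe's dual, exact | Semidefinite dual, exact |
|---|---|---|
| Quadratic | YES (1) | YES (2) |
| Sos-convex, fixed degree | YES (1) | YES (2) |
| Degree four | YES (1) | ? |
| Degree six | YES (1) | ? |
| Degree eight | YES (1) | NO (3) |

(1) By [1, Theorem 2], since the primal minimum is attained.

(2) Require $u\ge0$ and that $f(x)-uAx-\tau$ be a sum of squares [2, 3].

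(3) By Theorem 1, even at a fixed relative accuracy.

**9. Critique.** The theorems concern one formulation serving all right-hand sides. They do not restrict a procedure which inspects $b$ before choosing its constraints, as a cutting-plane method does. They also do not say that $f^*$ is hard to compute. They show that a smooth, easily minimized convex function can be beyond the reach of every small linear, second-order cone or semidefinite model, while Wolfe's non-convex dual describes it exactly with formulas of length $O(N)$.

The polynomial comes from a random choice of windows, which succeeds with probability tending to one. We give no deterministic construction. The constants are far too poor to matter at practical dimensions, and we do not claim that the exponent $2/5$ is best possible. It arises because Lemma 2 needs about $\log r$ rounds, and Lemma 1 then calls for degree about $(\log r)^{5/2}$.

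The degree eight has two sources. Lemma 4 uses blocks of four coordinates to obtain its five independent linear forms. Lemma 7 must then dominate the square of the derivative of a quartic. Whether all convex quartics and sextics have semidefinite duals of polynomial size is not decided by this argument.
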